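\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=red,linkcolor=red]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\FR}{\mathrm{FR}}
\newcommand{\FS}{\mathrm{FS}}
\renewcommand{\Re}{\operatorname{Re}}

\title{The Fourier Ratio and forecasting of signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that the Fourier Ratio $\FR(f)=\|\widehat f\|_1/\|\widehat f\|_2$ of a signal $f:\Z_N\to\C$ controls how well the signal can be forecast. An explicit rule with no parameters predicts each value of $f$ from the earlier ones, with relative $\ell^2$ error at most $2\,\FR(f)/\sqrt N$. When the same rule is run on the Fourier coefficients of any complex measure $\nu$ on the circle, its squared errors, summed over all time, are at most $4\|\nu\|^2$. The known bounds from online learning grow with the length of the signal.

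We then solve the general minimax problem. If each value is observed with probability $p$ and forecasts are made $h$ steps ahead, the optimal relative mean square error on the class $\{\FR(f)\le r\}$, $2\le r\le\sqrt N$, is
\[
\min\Big\{1,\ \frac{r^2}{N}\Big(h+\frac{\log(2/p)}{p}\Big)\Big\}
\]
up to absolute constants. We also find the sharp cost of an arbitrary $\ell^2$ perturbation. Finally, we prove that the Fourier Ratio bounds the exact Kolmogorov complexity of a Boolean signal at the optimal rate: for $3\le r\le \sqrt N$ there are $\exp(\Theta(r^2\log(2N/r^2)))$ signals $f:\Z_N\to\{-1,1\}$ with $\FR(f)\le r$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Suppose that the values $f(0),f(1),\dots,f(N-1)$ of a signal $f:\Z_N\to\C$ are revealed one at a time, and that each must be predicted before it is seen. We ask what has to be assumed about $f$ for this to be possible. Our answer is in terms of the Fourier Ratio
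\[
\FR(f)=\frac{\|\widehat f\|_1}{\|\widehat f\|_2}\in[1,\sqrt N],\qquad
\widehat f(m)=\frac1{\sqrt N}\sum_{x\in\Z_N}\chi(-xm)f(x),\qquad \chi(t)=e^{2\pi it/N}.
\]

Aldaleh et al.\ \cite{A25} proposed this ratio as a measure of complexity. They proved that a signal with small Fourier Ratio can be approximated by a sparse trigonometric polynomial, compressed with small distortion, and imputed from random samples. They left forecasting aside, expecting that it would require further structure \cite[Subsection 1.7.2]{A25}.

We prove that no further structure is needed. A single rule produces, for every signal $f$, forecasts $g(x)$ depending only on $f(0),\dots,f(x-1)$ such that
\begin{equation}\label{eq:headline}
\frac{\|f-g\|_2}{\|f\|_2}\le\frac{2\,\FR(f)}{\sqrt N}.
\end{equation}
The expectation in \cite{A25} is correct for forecasts far enough into the future, and we show that the transition occurs at a horizon of order $N/\FR(f)^2$.

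\subsection{Structure of this paper}
\begin{itemize}
\item Subsections \ref{sub:notation} and \ref{sub:background} contain the notation and the earlier work.
\item In Subsection \ref{sub:main} we state the forecasting theorem, which applies to infinite sequences. Subsection \ref{sub:examples} shows that it depends on both the group and the order of time.
\item In Subsection \ref{sub:missing} we determine the optimal error for all horizons and all proportions of missing values.
\item In Subsection \ref{sub:noise} we determine the cost of a perturbation.
\item In Subsection \ref{sub:complexity} we apply forecasting to Kolmogorov complexity and to random signals.
\item Section \ref{sec:proofs} contains the proofs.
\end{itemize}

\subsection{Normalization and notation}\label{sub:notation}
For signals, $\|\cdot\|_p$ refers to counting measure, and on $\Z_N$ we put $\|f\|_{L^2(\mu)}=N^{-1/2}\|f\|_2$. Norms and integrals of polynomials refer to the unit circle $\T$ with normalized Lebesgue measure. The letters $c,C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$. As in \cite{A25},
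\[
\mathcal C(r)=\{f:\Z_N\to\C:\ f\ne0,\ \FR(f)\le r\},\qquad
\mathcal B(r)=\mathcal C(r)\cap\{-1,1\}^{\Z_N}.
\]

\subsubsection{The Fourier--Stieltjes norm}
For a sequence $f$ on a finite or infinite interval of integers, let
\[
\|f\|_{\FS}=\inf\Big\{\|\nu\|:\ f(x)=\int_\T z^x\,d\nu(z)\text{ for all $x$ in the interval}\Big\},
\]
where $\|\nu\|$ is the total variation of the complex measure $\nu$. Then $\|f\|_\infty\le\|f\|_{\FS}\le\|f\|_2$. The norm does not increase if we restrict to a subinterval or pass to $k\mapsto f(a+hk)$. For a signal on $\Z_N$, viewed on $\{0,\dots,N-1\}$ or extended periodically, Fourier inversion gives
\begin{equation}\label{eq:A}
\|f\|_{\FS}\le\|f\|_A:=N^{-1/2}\|\widehat f\|_1=\FR(f)\,\|f\|_{L^2(\mu)}.
\end{equation}
For a polynomial $F(z)=\sum F_xz^x$ we use the bilinear pairing $\langle f,F\rangle=\sum F_xf(x)$. It satisfies
\begin{equation}\label{eq:pairing}
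|\langle f,F\rangle|\le\|f\|_{\FS}\|F\|_\infty,\qquad
|\langle f,F\rangle|\le\|f\|_2\|F\|_2.
\end{equation}

\subsubsection{Forecasters}
Time runs through $0,1,2,\dots$, for finitely or infinitely many steps.

\begin{definition}
Let $X$ be the set of times at which $f$ is observed, and let $h\ge1$ be an integer. A \emph{forecaster with horizon $h$} is a Borel rule that produces, for every $x$, a number $g(x)$ from the pairs $(t,f(t))$ with $t\in X$ and $t\le x-h$. Unless stated otherwise, $h=1$ and every value is observed.
\end{definition}

\subsection{Some background results}\label{sub:background}
The prediction theory of Szeg\H o, Kolmogorov and Wiener concerns a stationary process with a known spectral measure; see \cite{Simon}. Here we have one deterministic sequence with an unknown spectrum.

The general tool for such problems is online regression. Applied to the characters of $\Z_N$, the exponentiated gradient method of Kivinen and Warmuth \cite{KW} gives
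\begin{equation}\label{eq:EG}
\|f-g\|_2^2\le C\|f\|_A^2\log (2N);
\end{equation}
see also \cite{GY}. Burstein, Iosevich and Krause \cite{BIK} use a predictor of this type to prove restricted isometry theorems, and their entropy estimate lowers the logarithm to $\log(2eN/\FR(f)^2)$. These arguments apply to every ordering of the samples, and in that generality a logarithm is necessary. They give no finite bound for an infinite sequence. Recovery and metric entropy for Fourier Ratio classes are studied further in \cite{BIN,IHKV}.

Our method comes instead from the theory of Paley's inequality. The closest result is the following; see \cite[Remark 3]{F73} and \cite[Section 5]{F14}.

\begin{theorem}[Fournier]\label{thm:fournier}
Let $F\in L^1(\T)$ and $k_1<k_2<\cdots$. Suppose that $\widehat F$ vanishes at every alternating sum $k_{j_1}-k_{j_2}+\dots+k_{j_{2i+1}}$ with $i\ge1$ and $j_1<\dots<j_{2i+1}$. Then $\sum_j|\widehat F(k_j)|^2\le4\|F\|_1^2$.
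\end{theorem}

Dual proofs of such gap theorems build a bounded polynomial with prescribed coefficients by a recursion of Rudin--Shapiro type \cite{Clunie,F74}. This recursion is now known as the $SU(2)$ nonlinear Fourier transform \cite{AMT}. We use the same recursion, but we assume no gaps. The contribution of the alternating sums, which vanishes in Theorem \ref{thm:fournier}, involves only earlier values of the sequence. We use it as the forecast, and we feed the forecast error back as the next coefficient of the recursion.

\subsection{A small Fourier Ratio suffices for forecasting}\label{sub:main}

\begin{theorem}\label{thm:main}
There is an explicit forecaster, with no parameters, such that for every finite or infinite sequence $f$,
\begin{equation}\label{eq:main}
\sum_{x\ge0}|f(x)-g(x)|^2\le4\|f\|_{\FS}^2.
\end{equation}
More generally, $\|f-g\|_2\le2\|u\|_{\FS}+\sqrt2\,\|v\|_2$ for every decomposition $f=u+v$.
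\end{theorem}

By \eqref{eq:A}, this proves \eqref{eq:headline}. It also shows that a short stretch of the past is enough.

\begin{corollary}\label{cor:memory}
For each $n\ge1$ there is a function $F_n:\C^n\to\C$ such that for every $N$ and every nonzero $f:\Z_N\to\C$,
\[
\sum_{x\in\Z_N}\big|f(x)-F_n\big(f(x-n),\dots,f(x-1)\big)\big|^2\le\frac{4\,\FR(f)^2}{n+1}\,\|f\|_2^2.
\]
\end{corollary}

Thus $4r^2/\varepsilon^2$ consecutive values of a signal in $\mathcal C(r)$ predict the next one with relative root mean square error $\varepsilon$, however large $N$ is.

\begin{remark}
The constant $4$ in \eqref{eq:main} cannot be replaced by a number below $2$. To see this, take $f(x)=\sigma_0\sigma_1^x$ with independent random signs $\sigma_0,\sigma_1$. We do not know the best constant.
\end{remark}

\begin{remark}
Let $T$ be a contraction on a Hilbert space and let $f(x)=(T^xa,b)$. The unitary dilation theorem \cite{SNF} and the spectral theorem give $\|f\|_{\FS}\le\|a\|\|b\|$. So one rule predicts the output of every unknown autonomous contractive linear system, of any dimension, with total squared error at most $4\|a\|^2\|b\|^2$.
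\end{remark}

\subsection{Two examples}\label{sub:examples}

\subsubsection{Changing the order of time}
For any signs $\sigma_j$, the Riesz product $\prod_{j<J}(1+\sigma_j\Re z^{3^j})$ is a probability density whose coefficient at $3^j$ is $\sigma_j/2$. If the values at $1,3,9,\dots$ are requested first, every rule has squared error at least $J/4\asymp\log N$ on some sequence of length $N=3^J$ with $\|f\|_{\FS}=1$.

\subsubsection{Changing the group}
A character of $\Z_2^n$ has Fourier Ratio $1$. List the group in any order. A random character takes a fresh random sign at each point outside the span of the earlier points, so the expected squared error is at least $n$. Hence \eqref{eq:EG} is sharp on this group.

\subsection{Missing values and longer horizons}\label{sub:missing}
We now let most of the past be missing. The error is still counted at every time, observed or not.

\begin{theorem}\label{thm:missing}
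Let $0<p\le1$ and $h\ge1$, and let $X$ contain each time independently with probability $p$. There is a forecaster with horizon $h$, depending only on $p$ and $h$, such that for every fixed finite or infinite sequence $f=u+v$,
\[
\E\sum_{x\ge0}|f(x)-g(x)|^2\le C\Big(h+\frac{\log(2/p)}p\Big)\|u\|_{\FS}^2+C\|v\|_2^2.
\]
\end{theorem}

On the Fourier Ratio classes this is sharp in all the parameters simultaneously.

\begin{theorem}\label{thm:minimax}
Let $2\le r\le\sqrt N$, and let $p,h,X$ be as above. Then
\[
\inf\ \sup_{f\in\mathcal C(r)}\frac{\E\|f-g\|_2^2}{\|f\|_2^2}\ \asymp\
\min\Big\{1,\ \frac{r^2}N\Big(h+\frac{\log(2/p)}p\Big)\Big\},
\]
where the infimum is over all forecasters with horizon $h$.
\end{theorem}

\begin{remark}\label{rmk:imputation}
For $p\le1/2$, the lower bound with $h=1$ also holds for rules that see all the values on $X$, past and future. In this sense forecasting up to $p^{-1}\log(2/p)$ steps ahead is no harder than imputation. Here $f$ is fixed before $X$ is drawn, whereas the recovery theorems of \cite{A25,BIK} hold for all signals on one event.
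\end{remark}

\subsection{Stability under perturbations}\label{sub:noise}
A perturbation of size $\eta$ may be entirely unpredictable, so an error of $\eta$ cannot be avoided. The next result determines the excess over $\eta$.

\begin{theorem}\label{thm:noise}
For $R>0$ and $\eta\ge0$, let $\mathcal E(R,\eta)$ be the infimum over forecasters of
\[
\sup\big\{\|f-g\|_2:\ f=u+v,\ \|u\|_{\FS}\le R,\ \|v\|_2\le\eta\big\},
\]
where the sequences are infinite. Then
\[
\mathcal E(R,\eta)-\eta\ \asymp\ R\sqrt{\log(2+\eta/R)}.
\]
\end{theorem}

So the logarithm in \eqref{eq:EG} is governed by the size of the noise, and not by the length of the signal.

\subsection{Connections with Kolmogorov complexity and randomness}\label{sub:complexity}
Let $\mathrm K(f)$ be the length of the shortest program that prints $f$ on a fixed universal machine $U$. In \cite{A25} the Fourier Ratio is used to bound the complexity of an approximation to $f$. For integer-valued signals, forecasting gives a sharp bound for $f$ itself.

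\begin{theorem}\label{thm:complexity}
If $f:\{0,\dots,N-1\}\to\Z$ and $\|f\|_{\FS}\le R$, where $R\ge1$, then
\[
\mathrm K(f)\le C_U\,R^2\log(2+N/R^2).
\]
Moreover, for $r\ge1$,
\begin{equation}\label{eq:count}
\sum_{j\le(r-1)^2/4}\binom Nj\ \le\ |\mathcal B(r)|\ \le\ \sum_{j\le4r^2}\binom Nj.
\end{equation}
In particular, $\log|\mathcal B(r)|\asymp r^2\log(2N/r^2)$ for $3\le r\le\sqrt N$.
\end{theorem}

\begin{remark}
Rounding the uniform approximations of \cite[Subsection 1.8]{A25} gives only $\log|\mathcal B(r)|\le Cr^2\log^2N$. That argument also applies to $\Z_2^n$, where the square of the logarithm is needed: each of the at least $2^{\lfloor n^2/4\rfloor}$ subspaces $H$ has $\FR(1-2\cdot1_H)\le3$.
\end{remark}

A theme of \cite{A25} is that randomness forces a large Fourier Ratio. We obtain this for arbitrary random signals, without independence or stationarity.

\begin{corollary}\label{cor:random}
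Every square integrable random signal $f$ on $\Z_N$ satisfies
\[
\E\|\widehat f\|_1^2\ \ge\ \frac N4\sum_{x=0}^{N-1}\E\big|f(x)-\E[f(x)\mid f(0),\dots,f(x-1)]\big|^2.
\]
If $f$ takes the values $\pm1$ and $\pi_x$ is the conditional probability that $f(x)=1$ given the past, then $\E\,\FR(f)^2\ge\sum_x\E\,\pi_x(1-\pi_x)$.
\end{corollary}

\section{Proofs of the main results}\label{sec:proofs}

We shall use the identity
\begin{equation}\label{eq:rotation}
|a-\bar qb|^2+|b+qa|^2=(1+|q|^2)(|a|^2+|b|^2),\qquad a,b,q\in\C.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}
Write $d(x)=f(x)-g(x)$ and $S_x=\sum_{t<x}|d(t)|^2$. From $f(0),\dots,f(x-1)$ we construct a monic polynomial $P_x$ of degree $x$ and a polynomial $Q_x$ of degree less than $x$ such that
\begin{equation}\label{eq:invariant}
\langle f,Q_x\rangle=S_x,\qquad 2S_x|P_x|^2+|Q_x|^2\le4S_x\quad\text{on }\T.
\end{equation}
The polynomial $P_x$ makes the forecast. The polynomial $Q_x$ certifies that $f$ has large norm if the errors have been large.

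\subsubsection{The rule}
Start with $P_0=1$ and $Q_0=0$. At time $x$, forecast
\[
g(x)=\langle f,\,z^x-P_x\rangle.
\]
This uses only earlier values, and $d:=d(x)=\langle f,P_x\rangle$. After seeing $f(x)$, set
\[
Q_{x+1}=Q_x+\bar d\,P_x.
\]
If $S_x=0$ or $d=0$, set $P_{x+1}=zP_x$. Otherwise put
\[
\widetilde P=P_x-\frac d{2S_x}Q_x,\qquad w=2S_x|\widetilde P|^2+2|d|^2.
\]
Then $w$ is a strictly positive trigonometric polynomial of degree at most $x$. By the Fej\'er--Riesz theorem, $w=\gamma|F|^2$, where $\gamma>0$ and $F$ is monic of degree $x$ with all its zeros in the open unit disc. These are the zeros of $z^xw(z)$ in the disc, including any at the origin. Set $P_{x+1}=zF$.

\subsubsection{Verification of \eqref{eq:invariant}}
The first relation is preserved because $\langle f,\bar dP_x\rangle=|d|^2$. The second is clearly preserved if $d=0$. If $S_x=0$, then $P_x=z^x$ and $Q_x=0$, and the second relation at time $x+1$ reads $3|d|^2\le4|d|^2$.

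In the remaining case, apply \eqref{eq:rotation} with $a=\sqrt{2S_x}P_x$, $b=Q_x$ and $q=\bar d/\sqrt{2S_x}$. This gives
\[
2S_x|\widetilde P|^2+|Q_{x+1}|^2\le\Big(1+\frac{|d|^2}{2S_x}\Big)4S_x=4S_x+2|d|^2.
\]
Adding $2|d|^2$, we obtain $\gamma|P_{x+1}|^2+|Q_{x+1}|^2\le4S_{x+1}$.

It remains to check that $\gamma\ge2S_{x+1}$. Jensen's formula gives $\int\log|F|=0$. It also gives $\int\log|\widetilde P|\ge0$, since $\widetilde P$ is monic. With $\theta=S_x/S_{x+1}$, concavity of the logarithm yields
\[
\log\frac{\gamma}{2S_{x+1}}=\int\log\big(\theta|\widetilde P|^2+1-\theta\big)\ge\theta\int\log|\widetilde P|^2\ge0.
\]

\subsubsection{Conclusion}
Since $\|P_x\|_2\ge1$, \eqref{eq:invariant} gives $\|Q_x\|_\infty\le2\sqrt{S_x}$ and $\|Q_x\|_2\le\sqrt{2S_x}$. By \eqref{eq:pairing},
\[
S_x=\langle u,Q_x\rangle+\langle v,Q_x\rangle\le\sqrt{S_x}\,\big(2\|u\|_{\FS}+\sqrt2\|v\|_2\big).
\]
This holds for every $x$, which proves the theorem. \qed

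\subsection{Proof of Corollary \ref{cor:memory}}
Extend $f$ periodically. For $0\le j\le n$, let $g_j(x)$ be the forecast of $f(x)$ when the rule above is started at time $x-j$. By \eqref{eq:main} and \eqref{eq:A},
\[
\sum_{j=0}^n\|f-g_j\|_2^2=\sum_{a\in\Z_N}\sum_{j=0}^n|f(a+j)-g_j(a+j)|^2\le4N\|f\|_A^2=4\,\FR(f)^2\|f\|_2^2.
\]
Let $F_n$ return the average of $g_0(x),\dots,g_n(x)$, and use convexity. \qed

\subsection{Proof of Theorem \ref{thm:missing}}
We shall replace each missing value by its forecast. This perturbs the data, and the perturbation has about $1/p$ times the energy of the errors that we can see. However, it is supported at times where no error is seen. We therefore need a bounded certificate with very little $\ell^2$ mass at those times. The next proposition achieves accuracy $\varepsilon$ at a cost of only $\sqrt{\log(1/\varepsilon)}$, by superposing recursions with different step sizes.

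For $0<\varepsilon\le1$ put
\[
m=\lceil\log_2(100/\varepsilon^2)\rceil,\qquad K=12\sqrt m\asymp\sqrt{\log(2/\varepsilon)}.
\]

\begin{proposition}\label{prop:key}
Let $R,\lambda>0$ and $0<\varepsilon\le1$. There is a rule that produces $g(x)$, with $|g(x)|\le R$, from the values $y(t)$ and $q_t$, $t<x$, of two arbitrary complex sequences, and has the following property. If $\sum_{x\le n}|q_x|^2\le1$, then for every $u$ on $\{0,\dots,n\}$ with $\|u\|_{\FS}\le R$,
\begin{equation}\label{eq:key}
\Re\sum_{x\le n}q_x\big(u(x)-g(x)\big)\le3KR+\varepsilon\lambda+\frac{\varepsilon}{4\lambda}\sum_{x\le n}|y(x)-u(x)|^2.
\end{equation}
\end{proposition}

\begin{proof}
In Steps 1--4 we assume that $|q_x|\le1/K$ for all $x$, and we allow the forecasts to be unbounded.

\medskip
\emph{Step 1: a substitute for the derivative at zero.}
Let $\kappa=\sqrt m/4$. Bernstein's inequality says that a polynomial $H$ of degree at most $k$ satisfies $|H'(0)|\le(k/\kappa)\max_{[-\kappa,\kappa]}|H|$. Apply it to $H(\tau)=F(\tau)(1-\tau^2/(2m))^m$, where $\deg F\le m$. Since $3m/\kappa=K$, we get
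\[
|F'(0)|\le K\max_{-\kappa\le\tau\le\kappa}e^{-\tau^2/2}|F(\tau)|.
\]
By the Hahn--Banach theorem there is a linear functional $L$ on $\C[\tau]$ such that $L(F)=F'(0)$ when $\deg F\le m$, and
\begin{equation}\label{eq:L}
|L(F)|\le K\max_{-\kappa\le\tau\le\kappa}e^{-\tau^2/2}|F(\tau)|\qquad\text{for all }F\in\C[\tau].
\end{equation}

\medskip
\emph{Step 2: the certificate.}
Define polynomials in $\tau$ and $z$ by $P_0=1$, $Q_0=0$ and
\begin{equation}\label{eq:lattice}
P_{x+1}=z(P_x-\tau\bar q_xQ_x),\qquad Q_{x+1}=Q_x+\tau q_xP_x.
\end{equation}
Both $P_x-z^x$ and $Q_x$ have degree less than $x$ in $z$. Let $L$ act in the variable $\tau$. Since $L(\tau)=1$, the polynomial $L(\tau P_x)$ is monic of degree $x$ in $z$. Put
\[
\Phi=L(Q_{n+1})=\sum_{x\le n}q_x\,L(\tau P_x),\qquad
D=\partial_\tau Q_{n+1}\big|_{\tau=0}=\sum_{x\le n}q_xz^x.
\]
For real $\tau$ and $z\in\T$, \eqref{eq:rotation} gives $|Q_{n+1}|^2\le\prod_{x\le n}(1+\tau^2|q_x|^2)\le e^{\tau^2}$. Hence, by \eqref{eq:L},
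\begin{equation}\label{eq:Phi}
\|\Phi\|_\infty\le K.
\end{equation}

\medskip
\emph{Step 3: the distance from $\Phi$ to $D$.}
Let $\rho=2\kappa=\sqrt m/2$. For a pair $V=(P,Q)$, with $P=\sum_j\tau^jP^{(j)}(z)$ and $Q=\sum_j\tau^jQ^{(j)}(z)$, define the Hilbert norm
\[
\|V\|_*^2=\sum_j\rho^{2j}\big(\|P^{(j)}\|_2^2+\|Q^{(j)}\|_2^2\big).
\]
Let $J_qV=(-\tau\bar qQ,\tau qP)$. This is real-linear in $q$, and $\|J_qV\|_*=\rho|q|\|V\|_*$.

Write $V_x=(P_x,Q_x)$, which is nonzero. Multiplying the first component by $z$ preserves the norm, so \eqref{eq:lattice} gives
\[
\|V_{x+1}\|_*^2=\big(1+\rho^2|q_x|^2+\ell_x(q_x)\big)\|V_x\|_*^2,\qquad
\ell_x(q):=\frac{2\Re(J_qV_x,V_x)_*}{\|V_x\|_*^2}.
\]
The real-linear form $\ell_x$ depends only on $q_0,\dots,q_{x-1}$. Also $|\ell_x(q_x)|\le2\rho/K=1/12$. Consequently
\[
1+\rho^2|q_x|^2+\ell_x(q_x)\le\big(1+\ell_x(q_x)\big)\big(1+2\rho^2|q_x|^2\big).
\]
Set $W_x=\prod_{t<x}(1+\ell_t(q_t))>0$ and $W=W_{n+1}$. As $\|V_0\|_*=1$, we have $\|V_{n+1}\|_*^2\le e^{2\rho^2}W=e^{m/2}W$.

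By Step 1, $\Phi-D=\sum_{j>m}L(\tau^j)Q_{n+1}^{(j)}$ and $|L(\tau^j)|\le K\kappa^j=K2^{-j}\rho^j$. Cauchy--Schwarz now yields
\begin{equation}\label{eq:close}
\|\Phi-D\|_2^2\le\frac{K^24^{-m}}3\,e^{m/2}W=48\,m\Big(\frac{\sqrt e}2\Big)^m2^{-m}\,W\le\varepsilon^2W,
\end{equation}
where we used $m(\sqrt e/2)^m\le2$.

\medskip
\emph{Step 4: the forecast.}
The quantity $W$ may be large. But its increments are linear in $q_x$, so a correction to the forecast can pay for it, as in the betting method of online learning \cite{OP}. Define $b_x\in\C$ by $W_x\ell_x(q)=\Re(qb_x)$ for all $q$. Then $W_{x+1}-W_x=\Re(q_xb_x)$. Let
\[
G(x)=\big\langle y,\ z^x-L(\tau P_x)\big\rangle+\varepsilon\lambda\,b_x.
\]
This depends only on $y(t)$ and $q_t$ for $t<x$, and
\[
\Re\sum_{x\le n}q_x\big(y(x)-G(x)\big)=\Re\langle y,\Phi\rangle-\varepsilon\lambda(W-1).
\]
Subtract $\Re\langle y-u,D\rangle$ from both sides. With norms taken over $\{0,\dots,n\}$, \eqref{eq:Phi} and \eqref{eq:close} give
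\begin{align}
\Re\sum_{x\le n}q_x\big(u(x)-G(x)\big)
&=\Re\langle u,\Phi\rangle+\Re\langle y-u,\Phi-D\rangle-\varepsilon\lambda W+\varepsilon\lambda\notag\\
&\le KR+\varepsilon\sqrt W\,\|y-u\|_2-\varepsilon\lambda W+\varepsilon\lambda\notag\\
&\le KR+\varepsilon\lambda+\frac{\varepsilon}{4\lambda}\|y-u\|_2^2.\label{eq:inner}
\end{align}

\medskip
\emph{Step 5: bounded forecasts and general $q_x$.}
We use a projection device from online optimization; see \cite{Cut}. Run the rule of Step 4 with coefficients $\tilde q_x$ in place of $q_x$, and let $g(x)$ be the point of the disc $\{|\zeta|\le R\}$ nearest to $G(x)$. We choose $\tilde q_x$, after seeing $G(x)$ and $q_x$, so that $|\tilde q_x|\le\min\{|q_x|,1/K\}$ and
\begin{equation}\label{eq:projection}
\Re q_x(\zeta-g(x))\le\Re\tilde q_x(\zeta-G(x))+2KR|q_x|^2\qquad\text{whenever }|\zeta|\le R.
\end{equation}

If $|q_x|>1/K$, take $\tilde q_x=0$. The left side is then at most $2R|q_x|\le2KR|q_x|^2$. If $|q_x|\le1/K$ and $|G(x)|\le R$, take $\tilde q_x=q_x$.

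Otherwise let $\omega=G(x)/|G(x)|$ and $\tilde q_x=q_x-(\Re q_x\omega)_+\,\bar\omega$. Then $|\tilde q_x|\le|q_x|$ and $\Re\tilde q_x\omega\le0$. Moreover $G(x)-g(x)$ is a positive multiple of $\omega$, and $\Re\bar\omega(\zeta-g(x))\le0$. Therefore
\[
\Re\tilde q_x(\zeta-G(x))\ge\Re\tilde q_x(\zeta-g(x))\ge\Re q_x(\zeta-g(x)).
\]
This proves \eqref{eq:projection}. Sum it over $x\le n$ with $\zeta=u(x)$, and apply \eqref{eq:inner} to $\tilde q$, to obtain \eqref{eq:key}.
\end{proof}

\begin{lemma}\label{lem:budget}
For $R,\lambda,\varepsilon$ as above there is a forecaster with $|g|\le R$ and the following property. Run it on a sequence $y$, and say that it \emph{expires} at the first time $n$, if any, with $\sum_{x\le n}|y(x)-g(x)|^2\ge\lambda^2$. If it expires at $n$, then every $u$ with $\|u\|_{\FS}\le R$ satisfies
\begin{equation}\label{eq:expire}
(1-\varepsilon)\lambda\le3KR+\big\|(y-u)1_{\{y\ne g\}}\big\|_2+\frac\varepsilon{4\lambda}\|y-u\|_2^2,
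\end{equation}
where the norms are taken over $\{0,\dots,n\}$.
\end{lemma}

\begin{proof}
Use Proposition \ref{prop:key} with $q_x=\overline{(y(x)-g(x))}/\lambda$. At the time of expiry, multiply $q_n$ by a factor in $(0,1]$ so that $\sum_{x\le n}|q_x|^2=1$. Then
\[
\lambda=\lambda\sum_{x\le n}|q_x|^2\le\sum_{x\le n}q_x\big(y(x)-g(x)\big).
\]
Write $y-g=(u-g)+(y-u)$. Apply \eqref{eq:key} to the first part. Apply Cauchy--Schwarz to the second, noting that $q_x=0$ when $y(x)=g(x)$.
\end{proof}

\subsubsection{Horizon one}
Let $\varepsilon=p/108$. We feed the forecaster the sequence
\[
y(x)=f(x)\quad(x\in X),\qquad y(x)=g(x)\quad(x\notin X).
\]
Time is divided into epochs $j=0,1,\dots$ with budgets $\lambda_j$.

In epoch $0$ we set $\lambda_0=0$ and forecast $0$. This epoch ends at the first time $n_0\in X$ with $f(n_0)\ne0$. Whenever an epoch $j$ ends, at time $n_j$, we set
\[
\lambda_{j+1}=2\lambda_j+|f(n_j)|.
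\]
At time $n_j+1$ we start a new copy of the forecaster of Lemma \ref{lem:budget}, with $\lambda=\lambda_{j+1}$ and $R=\lambda_{j+1}/(12K)$. Epoch $j+1$ ends when this copy expires. Note that every $n_j$ lies in $X$.

Fix a finite time $T$, take all $\ell^2$ norms over $\{0,\dots,T\}$, and put
\[
\Lambda=144K^2\|u\|_{\FS}^2+16\|v1_X\|_2^2+\varepsilon\|y-u\|_2^2.
\]
We claim that $\lambda_j^2\le\Lambda$ for every epoch that has ended by time $T$. This is clear if $\lambda_j\le12K\|u\|_{\FS}$. Otherwise \eqref{eq:expire} applies to the restriction of $u$ to that epoch. Since $\{y\ne g\}\subset X$, $y-u=v$ on $X$, and $\varepsilon\le1/4$, it gives
\[
\frac{\lambda_j}2\le\|v1_X\|_2+\frac{\varepsilon}{4\lambda_j}\|y-u\|_2^2.
\]
One of the terms on the right is at least $\lambda_j/4$, and the claim follows.

Let $\lambda_J$ be the last budget defined by time $T$. If $J\ge1$, then
\[
\lambda_J\le2\sqrt\Lambda+\|u\|_{\FS}+\|v1_X\|_2\le3\sqrt\Lambda,
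\]
and the last bound is trivial if $J=0$. In an epoch $j<J$, the squared errors at observed times add up to at most $\lambda_j^2+(\lambda_j+|f(n_j)|)^2\le\lambda_{j+1}^2$. In epoch $J$ they add up to at most $\lambda_J^2$. As the budgets at least double,
\begin{equation}\label{eq:observed}
\|(f-g)1_X\|_2^2\le3\lambda_J^2\le27\Lambda.
\end{equation}

So far $X$ has been arbitrary. Now let $Z=\E\|f-g\|_2^2$, which is finite because $X\cap\{0,\dots,T\}$ takes finitely many values. The forecast $g(x)$ is independent of the event $x\in X$. So the left side of \eqref{eq:observed} has expectation $pZ$. Also $y-u=v-(f-g)1_{X^c}$. Hence
\[
pZ\le27\big(144K^2\|u\|_{\FS}^2+16p\|v\|_2^2+2\varepsilon\|v\|_2^2+2\varepsilon Z\big).
\]
Since $54\varepsilon=p/2$, the last term can be absorbed on the left, and
\begin{equation}\label{eq:hone}
\E\|f-g\|_2^2\le C\,\frac{\log(2/p)}p\,\|u\|_{\FS}^2+C\|v\|_2^2.
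\end{equation}
The forecaster does not depend on $T$, so we may let $T\to\infty$.

\subsubsection{General horizons}
Call the forecasts just constructed $g_1$. For each $0\le a<h$, apply the rule of Theorem \ref{thm:main} to the sequence $k\mapsto g_1(a+hk)$, and let $g(a+hk)$ be its forecast. The resulting forecaster has horizon $h$. Using the decomposition $g_1=u+(g_1-u)$ on each progression, we get
\[
\|g_1-g\|_2^2\le8h\|u\|_{\FS}^2+4\|g_1-u\|_2^2.
\]
Thus $\|f-g\|_2^2\le C(h\|u\|_{\FS}^2+\|v\|_2^2+\|f-g_1\|_2^2)$. Applying \eqref{eq:hone} to $g_1$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}
The upper bound follows from Theorem \ref{thm:missing} and \eqref{eq:A}, or from the choice $g=0$.

\subsubsection{A reduction}
Let $k\ge1$. Suppose that a random signal $\varphi$, independent of $X$, always satisfies
\begin{equation}\label{eq:hard}
\|\varphi\|_{L^2(\mu)}\le2,\qquad\|\varphi\|_A\le2\sqrt k,
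\end{equation}
and that every forecaster run on $\varphi$ has $\E\|\varphi-g\|_{L^2(\mu)}^2\ge1/18$.

Put $f=1+t\varphi$ with $t=\frac1{12}\min\{1,r/\sqrt k\}$. Then $5/6\le\|f\|_{L^2(\mu)}\le7/6$ and $\|f\|_A\le1+r/6\le2r/3$, so $f\in\mathcal C(r)$. A forecaster $g$ for $f$ gives the forecaster $(g-1)/t$ for $\varphi$. The minimax error is therefore at least
\begin{equation}\label{eq:reduction}
c\min\{1,r^2/k\}.
\end{equation}

\subsubsection{The horizon}
We may assume $h\le N$. Let $I=\{0,\dots,\lceil h/2\rceil-1\}$ and $b=|I|^{-1}1_I*1_I$. Then $b$ is supported in $\{0,\dots,h-1\}$, and $\|b\|_A=1$ by Plancherel. Since $\sum b=|I|$, we have $\|b\|_2\ge\sqrt h/2$.

Let $\varphi=\pm b/\|b\|_{L^2(\mu)}$, with a fair random sign. It satisfies \eqref{eq:hard} with $k=N/h$. The forecasts on its support are independent of the sign, so $\E\|\varphi-g\|^2_{L^2(\mu)}\ge1$. By \eqref{eq:reduction}, the minimax error is at least $c\min\{1,r^2h/N\}$.

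This also proves the theorem if $p>e^{-160}$ or $N<2^{16}$, after adjusting $c$. We exclude these cases from now on.

\subsubsection{The missing values}
One exact sample can carry unlimited information. To deal with this we superpose independent signals at many scales, an idea from the sparse recovery lower bound of Do Ba, Indyk, Price and Woodruff \cite{DIPW}.

Let $k_0=160pN/\log(1/p)\le pN$ and $k=\lceil k_0\rceil\le N/16$. By \cite[Lemma 10.12]{FR}, there are at least $(N/(4k))^{k/2}$ subsets $S\subset\Z_N$ of size $k$ whose pairwise intersections have size less than $k/2$. Let $\mathcal V$ be the corresponding set of signals $k^{-1/2}\sum_{m\in S}\chi(mx)$. Each has $L^2(\mu)$ norm $1$ and $A$ norm $\sqrt k$, and their mutual distances in $L^2(\mu)$ exceed $1$. Since $s\log(N/s)$ increases on $(0,N/e]$,
\begin{equation}\label{eq:code}
\log|\mathcal V|\ge\frac k4\log\frac Nk\ge\max\Big\{\frac{\log N}4,\ 40pN\Big\}.
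\end{equation}

Let $J$ be a large even integer. Choose $\psi_0,\dots,\psi_{J-1}$ uniformly from $\mathcal V$, and choose the values $\varphi_J(x)$, $x\in\Z_N$, uniformly from the unit disc, all independently. Define
\[
\varphi_j=\psi_j+\tfrac1{10}\varphi_{j+1},\qquad 0\le j<J.
\]
Then
\[
\|\varphi_j\|_{L^2(\mu)}\le\tfrac{10}9,\qquad\|\varphi_j\|_\infty\le2\sqrt k,\qquad
\|\varphi_j\|_A\le\tfrac{10}9\sqrt k+10^{j-J}\sqrt N.
\]
So for large $J$, every $\varphi_j$ with $j<J/2$ satisfies \eqref{eq:hard}.

Fix a nonempty $X$. The vector $\varphi_j|_X\in\C^X$ has a bounded density with bounded support, so its differential entropy $H_j$ is finite. As $\psi_j$ is independent of $\varphi_{j+1}$, the mutual information between $\psi_j$ and $\varphi_j|_X$ is
\[
I_j(X)=H_j-H_{j+1}+|X|\log100.
\]
We have $H_J=|X|\log\pi$ and $H_0\le|X|\log(4\pi k)$. Thus, for large $J$,
\[
\sum_{j<J}I_j(X)\le|X|\big(\log(4k)+J\log100\big)\le5J|X|.
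\]
This is also true for empty $X$. The terms are nonnegative, so there is an index $j<J/2$ with $\E I_j(X)\le10pN$.

By Fano's inequality \cite{CT} and \eqref{eq:code}, any rule that sees $X$ and $\varphi_j|_X$ identifies $\psi_j$ with probability at most
\[
\frac{10pN+\log2}{\log|\mathcal V|}\le\frac12.
\]
If $\|g-\varphi_j\|_{L^2(\mu)}<1/3$, then $\|g-\psi_j\|_{L^2(\mu)}<1/3+1/9<1/2$, so $\psi_j$ is the element of $\mathcal V$ nearest to $g$. Hence $\E\|\varphi_j-g\|^2_{L^2(\mu)}\ge1/18$.

Either $k=1$ or $k\le2k_0$. In both cases \eqref{eq:reduction} gives the lower bound $c\min\{1,r^2\log(2/p)/(pN)\}$. Together with the bound for the horizon, this proves the theorem.

The last argument did not use causality. Nor is causality needed for the earlier one when $h=1$ and $p\le1/2$, since $b$ is then supported at one point, which is unobserved with probability at least $1/2$. This justifies Remark \ref{rmk:imputation}. \qed

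\subsection{Proof of Theorem \ref{thm:noise}}

\subsubsection{The upper bound}
Apply Lemma \ref{lem:budget} to $y=f$, with
\[
\varepsilon=\frac R{4(R+\eta)},\qquad\lambda=\eta+5KR.
\]
If the forecaster expired, then \eqref{eq:expire} and $\|v\|_2\le\eta\le\lambda$ would give
\[
\lambda\le3KR+\eta+\tfrac54\varepsilon\lambda\le3KR+\eta+\tfrac5{16}R+\tfrac{25}{16}KR<\lambda.
\]
So it never expires, and $\|f-g\|_2\le\eta+5KR$. Here $K\asymp\sqrt{\log(2+\eta/R)}$.

\subsubsection{The lower bound}
By scaling, assume $R=1$. The two sequences with $f(0)=\pm(\eta+1)$ and all other values zero show that $\mathcal E(1,\eta)\ge\eta+1$. We may therefore assume that $n=\lfloor\eta\rfloor$ is large. We use the standard observation that pure noise correlates with some character.

Let $Y=\eta+\frac14\sqrt{\log n}$. Take $f(0),\dots,f(n-1)$ to be independent centered circular complex Gaussians of variance $\eta^2/(2n)$. With an independent fair sign, let
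\[
f(n)=\pm\Big(Y^2-\sum_{x<n}|f(x)|^2\Big)_+^{1/2}.
\]
The sums $Z_m=\sum_{x<n}f(x)e^{-2\pi imx/n}$, $0\le m<n$, are independent circular Gaussians of variance $\eta^2/2$. Let $\Omega$ be the event that $\sum_{x<n}|f(x)|^2\le\eta^2$ and $\max_m|Z_m|\ge\frac\eta2\sqrt{\log n}$. Then
\[
\mathbb P(\Omega^c)\le e^{-cn}+(1-n^{-1/2})^n\le2e^{-\sqrt n}.
\]

On $\Omega$, choose $m$ maximizing $|Z_m|$, put $u(x)=(Z_m/|Z_m|)e^{2\pi imx/n}$, and continue $f$ by $f(x)=u(x)$ for $x>n$. Then $\|u\|_{\FS}=1$ and $\sum_{x\le n}|f(x)|^2=Y^2$. For large $n$,
\[
\|f-u\|_2^2\le Y^2-\eta\sqrt{\log n}+2Y+n+1\le\eta^2.
\]
So every outcome in $\Omega$ gives an admissible sequence.

Fix a forecaster. We may assume $|g(x)|\le Y$, since projecting onto this disc does not increase any error on $\Omega$. The sum $M=\Re\sum_{x\le n}f(x)\overline{g(x)}$ is a sum of martingale differences, with $\E M=0$ and $\E M^2\le2Y^4$. Hence
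\[
|\E M1_\Omega|=|\E M1_{\Omega^c}|\le\sqrt2\,Y^2\,\mathbb P(\Omega^c)^{1/2},
\]
which tends to $0$ as $n\to\infty$. So some outcome in $\Omega$ has $M\le1$. For that outcome $\|f-g\|_2^2\ge Y^2-2$, and therefore $\|f-g\|_2\ge\eta+\frac18\sqrt{\log n}$. \qed

\subsection{Proof of Theorem \ref{thm:complexity}}
Run the rule of Theorem \ref{thm:main} on $f$. Let $\tilde g(x)$ be the integer nearest to $\Re g(x)$, with ties rounded up, and put $a=f-\tilde g$. Since $f(x)$ is an integer, $|a(x)|\le2|f(x)-g(x)|$. Hence
\[
\sum_x|a(x)|\le\sum_x|a(x)|^2\le s:=\lfloor16R^2\rfloor.
\]

The signal $f$ can be recovered from $a$ one value at a time, because $\tilde g(x)$ depends only on earlier values. The recovery is effective: on integer data the rule uses only algebraic numbers, for which arithmetic, root finding and comparison can be done exactly.

There are at most $2^s\binom{N+s}s\le(2e(1+N/s))^s$ integer vectors of length $N$ with $\ell^1$ norm at most $s$. A program for $f$ need only contain $N$, $s$ and the index of $a$ among these vectors. Since $\log(1+N)\le R^2\log(1+N/R^2)$, the bound on $\mathrm K(f)$ follows.

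If $f\in\mathcal B(r)$, then $\|f\|_{\FS}\le r$ by \eqref{eq:A}. Guess $f(x)=1$ if $\Re g(x)\ge0$, and $f(x)=-1$ otherwise. A wrong guess forces $|f(x)-g(x)|\ge1$, so at most $4r^2$ guesses are wrong. The set of times of the wrong guesses determines $f$. This proves the upper bound in \eqref{eq:count}.

For the lower bound, $\FR(1-2\cdot1_S)=\|1-2\cdot1_S\|_A\le1+2\sqrt{|S|}$ for every $S\subset\Z_N$. The last assertion of the theorem follows from the usual estimates for binomial coefficients. \qed

\subsection{Proof of Corollary \ref{cor:random}}
Among all functions of the past, the conditional expectation has the smallest mean square error. So the sum in the corollary is at most $\E\|f-g\|_2^2$, where $g$ comes from Theorem \ref{thm:main}. By \eqref{eq:main} and \eqref{eq:A}, this is at most $(4/N)\,\E\|\widehat f\|_1^2$. For $\pm1$-valued signals, the conditional variance is $4\pi_x(1-\pi_x)$ and $\|\widehat f\|_1^2=N\,\FR(f)^2$. \qed

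\end{document}
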